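\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\sobs}{s_{\rm obs}}
\newcommand{\pabc}{\pi_{\rm ABC}}

\title{On the Rigidity of the Root-$n$ Rate and the Efficiency of Approximate Bayesian Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large-sample theory of approximate Bayesian computation starts from a central limit theorem for the summary statistic, and measures efficiency against the best use of that summary. We show that normality, and efficiency relative to the full data, can be deduced from the rate of convergence. Suppose that a dataset of size $n$ can be cut into any fixed number of nearly independent smaller datasets, that the Hellinger distance between its laws is at most of order $a_n$ times the distance between the parameters, and that some estimator converges at rate $a_n$. We prove that $a_n\ge n^{1/2-o(1)}$, and that equality of the exponents forces local asymptotic normality and a Bernstein--von Mises theorem, in prior probability and outside a set of sample sizes of logarithmic density zero. No mixing rate or differentiability is assumed. When $a_n=n^{1/2}$, a logarithmic mixing rate removes the exceptional sample sizes. Counterexamples show that both the exponent $1/2$ and some such mixing rate are needed. It follows that any nearly optimal point estimator obeys a central limit theorem and, used as the summary, recovers the exact posterior to any given accuracy with a Monte Carlo sample size that does not grow with $n$. This holds even in a long-memory model where informative sample means of bounded functions never attain the root-$n$ rate.
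\end{abstract}

\section{Introduction}

Approximate Bayesian computation replaces evaluation of a likelihood by simulation. It is mostly used for data with complicated dependence, such as partially observed time series, spatial patterns and networks. The features that make the likelihood of such data hard to compute also make it hard to analyse. One therefore rarely knows whether the posterior being approximated has any of the classical large-sample properties.

Let $Y$ be a dataset of size $n$ with law $P_\theta^n$, where $\theta$ is a $p$-dimensional parameter with prior density $\pi$. Let $s_n(Y)$ be a summary statistic with observed value $\sobs$. The usual rejection rule with bandwidth $\varepsilon>0$ targets
\begin{equation}\label{eq:abc}
\pabc(\theta\mid \sobs,\varepsilon)\propto \pi(\theta)\,P_\theta^n\{|s_n(Y)-\sobs|\le\varepsilon\}.
\end{equation}
If the summary estimates $\theta$ with an error of order $1/a_n$, it can also be used to centre a proposal distribution, as in Algorithm~\ref{alg}. There $q$ is any positive continuous density on $\R^p$.

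\begin{algo}[Importance sampling approximate Bayesian computation]\label{alg}
For $j=1,\ldots,N$:
\begin{enumerate}
\item draw $x_j$ from $q$ and put $\theta_j=\sobs+x_j/a_n$;
\item if $\pi(\theta_j)=0$ put $w_j=0$, and otherwise draw $Y_j'$ from $P^n_{\theta_j}$ and put
\[
w_j=\pi(\theta_j)\one\{|s_n(Y_j')-\sobs|\le\varepsilon\}/q(x_j).
\]
\end{enumerate}
Return the distribution $\hat\pi_N$ with mass proportional to $w_j$ at $\theta_j$, or the prior if all the weights vanish.
\end{algo}

\citet{LF} asked whether algorithms of this kind can remain efficient when $n$ grows and $N$ does not. They showed that they can, if the summary obeys a central limit theorem at some rate $a_n$, together with a local limit condition, and the proposal is suitably placed. They also showed that $p$ summaries are enough. Two questions remain. First, their benchmark is the maximum likelihood estimator based on the summary, which may be much worse than an estimator based on all the data. Second, the central limit theorem is an assumption. For dependent data it may fail or, as they point out, hold only at a rate slower than $n^{1/2}$. One would like to know when there is a $p$-dimensional summary that obeys a central limit theorem and loses no information.

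We give an answer in terms of the rate. Call $a_n$ an exact rate if some estimator attains it and the model is Lipschitz in Hellinger distance on the scale $1/a_n$. The first property can be checked with a crude estimator, and the second from the latent variables of the simulator. Our only other assumption is that the data can be split into a fixed number of nearly independent pieces. This is true of every strongly mixing stationary series, however slowly it mixes, and of many spatial and network models.

Theorem~\ref{thm:1} shows that an exact rate has exponent at least $1/2$, and that the boundary case is rigid. If $a_n=n^{1/2+o(1)}$, then the log-likelihood is locally quadratic and the exact posterior is close to normal, for all sample sizes outside a set of logarithmic density zero. Theorem~\ref{thm:2} removes the exceptional set when $a_n=n^{1/2}$ and the mixing coefficients at lag $r$ are $O\{(\log r)^{-a}\}$ for some $a>4$. Normality can fail at every large sample size when the exponent is only slightly above $1/2$, and it can fail along a subsequence when the mixing coefficients are $O(\log\log r/\log r)$.

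Theorem~\ref{thm:3} gives the consequences for approximate Bayesian computation. A summary that is nearly optimal as a point estimator automatically obeys a central limit theorem. With this summary, \eqref{eq:abc} merges with the posterior given the full data for every bandwidth that is $o(1/a_n)$, and Algorithm~\ref{alg} reaches any fixed accuracy with fixed $N$. These conclusions do not come from a central limit theorem for the data. In \S\,\ref{sec:long} we give a model to which they apply, although no informative sample mean of a bounded function of finitely many observations converges at the root-$n$ rate.

The asymptotic shape of \eqref{eq:abc} was obtained by \citet{FMRR}, again assuming a central limit theorem for the summary. The use of a point estimator, fitted to simulations, as the summary is due to \citet{FP}. \citet{Martin} discuss asymptotic sufficiency in state-space models and prove consistency for summaries built from an auxiliary likelihood. \citet{Frazier} obtains full efficiency, under regularity conditions, by matching density estimates in Hellinger distance.

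Normal limits for the full likelihood or posterior of dependent data have usually been derived from the structure of a particular class of models. For hidden Markov models see \citet{BRR}, \citet{DMR} and \citet{GS}, and for posterior consistency with non-compact state spaces see \citet{DOR}. Recent work treats stationary Gaussian arrays \citep{CM} and fractional stochastic volatility \citep{FSV}. We know of no earlier result for dependent data that derives normality from the rate.

The closest ideas concern independent observations. \citet{LeCam} obtained differentiability in quadratic mean at almost every parameter from a Lipschitz-type condition, and \citet{Strasser} related the rate to the form of the limit experiment when such a limit exists. Our proof combines Le Cam's Hilbert space viewpoint with a principle of quantitative differentiation, that a Lipschitz map is nearly affine at most locations and scales \citep{Dorronsoro}. Summing mixing coefficients over dyadic scales goes back to the central limit theorem of \citet{Ibragimov} for maximal correlation coefficients.

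\section{Notation and Set-up}

The parameter space is a closed rectangle, which we rescale to $\cP=[0,1]^p$. The prior $\pi$ is any probability density on $\cP$. For each $n$ the data take values in a standard Borel space, and $P_\theta^n$ has a jointly measurable density $f_n(y\mid\theta)$ with respect to a $\sigma$-finite measure. We regard $\xi_n(\theta)=f_n(\cdot\mid\theta)^{1/2}$ as a vector in $L^2$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $|\cdot|$ for the Euclidean norm, $\tv$ for total variation distance, $I_p$ for the identity matrix and $x_+$ for $\max(x,0)$.

Expectation under $P_\theta^n$ is $E_\theta$. Unless stated otherwise, $\pr$, $E$, $o_p$ and $O_p$ refer to the joint law in which $\theta\sim\pi$ and $Y\sim P_\theta^n$. We write $X_n\approx N\{0,V_n(\theta)\}$ if the bounded Lipschitz distance between the law of $X_n$ given $\theta$ and $N\{0,V_n(\theta)\}$ is $o_p(1)$.

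Let $a_n$ be a positive sequence tending to infinity. The first two conditions say that it is an exact rate.

\begin{condition}\label{c:lip}
There are a constant $L$ and a sequence $\rho_n\to0$ such that
\[
\|\xi_n(\theta)-\xi_n(\theta')\|\le La_n|\theta-\theta'|+\rho_n\qquad(\theta,\theta'\in\cP).
\]
\end{condition}

\begin{condition}\label{c:pilot}
There are estimators $\tilde\theta_n$ such that $a_n(\tilde\theta_n-\theta)$ is bounded in $P_\theta^n$-probability for Lebesgue almost every $\theta$.
\end{condition}

Hellinger distance cannot increase when variables are hidden. Condition~\ref{c:lip} therefore holds, with $\rho_n=0$, if $Y$ is a fixed function of complete data that follow a regular model with Fisher information uniformly of order $a_n^2$. The term $\rho_n$ admits some models with infinite Fisher information. An example is independent sampling from a triangular location family, for which $a_n=(n\log n)^{1/2}$; compare \citet{Woodroofe}.

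Define the dependence coefficient of statistics $Y^{(1)},\ldots,Y^{(K)}$ under a given law to be
\[
\sup\Big|E\prod_{j}u_j(Y^{(j)})-\prod_jEu_j(Y^{(j)})\Big|,
\]
the supremum being over measurable complex functions with $|u_j|\le1$. Statistics are never allowed to depend on $\theta$.

\begin{condition}\label{c:split}
For each large integer $K$ there is an integer $K'\le K$, with $K'/K\to1$ as $K\to\infty$, for which the following holds. For large $n$ there are $K'$ statistics of $Y$, each having law $P_\theta^{\lfloor n/K\rfloor}$ under $P_\theta^n$, whose dependence coefficient $\beta_{n,K}(\theta)$ tends to zero as $n\to\infty$ for every $\theta$.
\end{condition}

Here $K$ is held fixed as $n$ grows, and neither a rate of convergence nor uniformity in $\theta$ is required. For a strongly mixing stationary series, take $K-1$ blocks separated by gaps of length $\lfloor n/K^2\rfloor$. For a stationary field observed on a cube of volume $n$, take separated subcubes. It then suffices that the strong mixing coefficient between subsets of the cube tends to zero whenever their distance is a fixed fraction of its side.

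The last condition is used only to remove exceptional sample sizes.

\begin{condition}\label{c:rate}
There is a nonincreasing sequence $\alpha(r)$ with $\sum_j\alpha(2^j)^{1/4}<\infty$ such that, for all $l,m\ge1$ and $r\ge0$, a dataset of size $l+m+r$ has two statistics whose laws are $P_\theta^l$ and $P_\theta^m$ and whose dependence coefficient is at most $\alpha(r)$, for every $\theta$.
\end{condition}

By removing one block at a time, Condition~\ref{c:rate} implies Condition~\ref{c:split} with $K'=K-1$. It holds for a stationary series whose strong mixing coefficients are $O\{(\log r)^{-a}\}$, uniformly in $\theta$, for some $a>4$. By comparison, the standard central limit theorem for bounded strongly mixing variables assumes $\sum_r\alpha(r)<\infty$.

\section{Posterior asymptotics}\label{sec:post}

A set $\cN$ of positive integers has logarithmic density one if $\sum_{n\le N,\,n\in\cN}n^{-1}\sim\log N$. Let $\pi(\cdot\mid Y)$ be the posterior given the full data, and let $\hat\theta_n$ be its coordinatewise median.

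\begin{theorem}\label{thm:1}
Assume Conditions \ref{c:lip}--\ref{c:split}.
\begin{itemize}
\item[(i)] The rate satisfies $\liminf_{n\to\infty}\log a_n/\log n\ge1/2$.
\item[(ii)] Suppose that $\log a_n/\log n\to1/2$. Then there are a set $\cN$ of logarithmic density one and uniformly bounded positive semidefinite matrices $J_n(\theta)$, neither depending on the prior, with the following properties as $n\to\infty$ in $\cN$. The matrix $J_n(\theta)$ is invertible with probability tending to one, and $J_n(\theta)^{-1}=O_p(1)$. There are random vectors $\Delta_n\approx N\{0,J_n(\theta)\}$ such that, for every $t\in\R^p$,
\begin{equation}\label{eq:lan}
\log\frac{f_n(Y\mid\theta+t/a_n)}{f_n(Y\mid\theta)}=t^T\Delta_n-\tfrac12t^TJ_n(\theta)t+o_p(1).
\end{equation}
Moreover,
\begin{gather}
E\,\tv\big[\pi(\cdot\mid Y),\,N\{\hat\theta_n,a_n^{-2}J_n(\hat\theta_n)^{-1}\}\big]\to0,\label{eq:bvm}\\
a_n(\hat\theta_n-\theta)\approx N\{0,J_n(\theta)^{-1}\}.\label{eq:clt}
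\end{gather}
\end{itemize}
\end{theorem}

Expressions involving an inverse may be defined arbitrarily when it does not exist. Together, \eqref{eq:bvm} and \eqref{eq:clt} imply that the usual credible ellipsoids have asymptotically correct frequentist coverage outside a set of parameters whose prior probability tends to zero.

The reason for the theorem is that two operations can only increase the information per observation. One is to compare parameter values that are closer together, and this gives a strict increase unless $\xi_n$ is locally affine. The other is to join nearly independent blocks into a single dataset, and this gives a strict increase unless the information in the blocks just adds. If $a_n^2/n=n^{o(1)}$, there is no room for either increase at most scales. The whole dataset then behaves like a large independent sample from a smooth model.

\begin{theorem}\label{thm:2}
Assume Conditions \ref{c:lip}, \ref{c:pilot} and \ref{c:rate}, with $a_n=n^{1/2}$ and $\rho_n=0$. Then Theorem~\ref{thm:1}(ii) holds with $\cN$ equal to the set of all positive integers. Furthermore, $J_n$ converges in $L^2(\cP)$ to a matrix function $J$ that is positive definite almost everywhere.
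\end{theorem}

The next result shows that the exponent in Theorem~\ref{thm:1} cannot be increased, that its exceptional set cannot be omitted, and that the threshold for the mixing rate in Theorem~\ref{thm:2} lies on the logarithmic scale. Let $d_n$ be the expected total variation distance from $\pi(\cdot\mid Y)$ to the set of all normal distributions, when $\pi$ is uniform.

\begin{proposition}\label{prop:sharp}
Let $p=1$.
\begin{itemize}
\item[(i)] For every $H\in(1/2,1)$ there is a stationary one-dependent Gaussian model that satisfies Conditions \ref{c:lip}--\ref{c:rate} with $a_n=n^H$ and $\rho_n=0$, and has $\liminf d_n>0$.
\item[(ii)] There is a stationary Gaussian model that satisfies Conditions \ref{c:lip}--\ref{c:split} with $a_n=n^{1/2}$ and $\rho_n=0$, has strong mixing coefficients that are $O(\log\log r/\log r)$ uniformly in $\theta$, and has $\limsup d_n>0$.
\end{itemize}
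In both models each observation has countably many coordinates.
\end{proposition}

\section{Asymptotic Properties of Approximate Bayesian Computation}\label{sec:abc}

We now take the summary to be a point estimator with values in $\cP$. Call $s_n$ nearly optimal if its risk
\begin{equation}\label{eq:risk}
E\big[1-\exp\{-a_n^2|s_n(Y)-\theta|^2/2\}\big]
\end{equation}
exceeds the infimum over all such estimators by $o(1)$. This risk is an average over simulated pairs $(\theta,Y)$, so estimating it requires no likelihood evaluations. It is a bounded version of the squared error criterion of \citet{FP}. Nearly optimal summaries exist by definition.

\begin{theorem}\label{thm:3}
Assume the conditions of Theorem~\ref{thm:1}(ii) or of Theorem~\ref{thm:2}, let $n\to\infty$ in the corresponding set $\cN$, and let $s_n$ be nearly optimal.
\begin{itemize}
\item[(i)] We have $a_n\{s_n(Y)-\hat\theta_n\}=o_p(1)$, and so $a_n\{s_n(Y)-\theta\}\approx N\{0,J_n(\theta)^{-1}\}$.
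\item[(ii)] There is a constant $C$ such that, for every $b>0$,
\[
\limsup_n\sup_{0<\varepsilon\le b/a_n}E\,\tv\big[\pabc\{\cdot\mid s_n(Y),\varepsilon\},\pi(\cdot\mid Y)\big]\le Cb.
\]
\item[(iii)] For every $\eta>0$ there are $b>0$ and $N$, not depending on $n$, such that Algorithm~\ref{alg} with $\varepsilon=b/a_n$ satisfies
\[
\limsup_nE\,|\hat\pi_N(A_n)-\pi(A_n\mid Y)|\le\eta
\]
for all Borel sets $A_n$, which may depend measurably on $Y$.
\end{itemize}
\end{theorem}

Part (i) supplies a central limit theorem of the kind that the existing theory assumes. Part (ii) has no lower bound on the bandwidth and needs no local limit theorem; the summary need not have a density. Part (iii) is a fixed Monte Carlo sample size result in which the benchmark is the posterior given all the data.

\section{Examples}\label{sec:ex}

\subsection{A Series with Long Memory}\label{sec:long}

Consider a level $\theta$ observed subject to noise and to temporary shifts,
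\begin{equation}\label{eq:shot}
y_i=\theta+z_i+\sum_jA_j\one(T_j\le i<T_j+D_j).
\end{equation}
The times $T_j$ form a unit rate Poisson process on $\R$, the $z_i$ and $A_j$ are standard normal, and $\pr(D_j>x)=x^{-\kappa}$ for $x\ge1$, where $1<\kappa<2$. All these are independent. This is a version of the infinite-source Poisson model of network traffic \citep{Mikosch}. Its autocovariances are of order $r^{1-\kappa}$, and so are not summable.

\begin{proposition}\label{prop:shot}
Model \eqref{eq:shot} satisfies the conditions of Theorem~\ref{thm:2}. However, let $g$ be any bounded measurable function of $w$ consecutive observations for which $\mu_g(\theta)=E_\theta g$ is not constant. Then, for every $\theta$, the sequence
\[
n^{-1/2}\sum_{i=1}^{n-w+1}\{g(y_i,\ldots,y_{i+w-1})-\mu_g(\theta)\}
\]
is not bounded in $P_\theta^n$-probability.
\end{proposition}

Thus the posterior is normal on the root-$n$ scale and one summary recovers it, while each of these sample means misses the root-$n$ rate. The slow rate belongs to the summaries and not to the model. The proof gives an explicit root-$n$ estimator, formed by repeatedly averaging pairs of blocks and clipping the result.

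\subsection{Partially Observed Markov Models}

Let $y_i$ be any fixed measurable function of the state of a stationary, aperiodic, Harris recurrent Markov chain. Such a series is strongly mixing \citep{Bradley05}, so Condition~\ref{c:split} holds. If the chain itself is regular, with Fisher information uniformly of order $n$, then Condition~\ref{c:lip} holds with $a_n=n^{1/2}$. Theorem~\ref{thm:1}(ii) then needs only one root-$n$ consistent estimator, and no property of the filter.

For instance, the stochastic volatility model of \citet[\S\,5.2]{LF} has a Gaussian autoregression as its hidden state. Take a closed rectangle of parameters on which the autoregression is stationary and its innovation variance is positive. Mixing is then geometric, uniformly in $\theta$, and the mean, variance and lag-one autocovariance of $\log y_i^2$ give a root-$n$ moment estimator. Hence Theorem~\ref{thm:2} applies.

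\subsection{Exchangeable Networks}

Give $n$ vertices independent latent attributes $x_i$ from a regular family with bounded Fisher information. Join $i$ and $j$ independently with probability $W(x_i,x_j)$, for a known symmetric measurable function $W$, and observe only the graph. Condition~\ref{c:lip} holds with $a_n=n^{1/2}$ and $\rho_n=0$. Subgraphs on disjoint sets of vertices are independent, so Condition~\ref{c:rate} holds with $\alpha=0$. Subgraph frequencies have variance $O(1/n)$. Theorem~\ref{thm:2} therefore applies whenever the mean $s(\theta)$ of some finite vector of them satisfies $|s(\theta)-s(\theta')|\ge c|\theta-\theta'|$ for some $c>0$.

\section{Discussion}

For data that can be split, an exact rate with exponent $1/2$ settles the first-order theory of approximate Bayesian computation. The exact posterior is normal at almost all scales of sample size, $p$ summaries suffice, and choosing them is a problem of point estimation.

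The results have several limitations. They hold in prior probability, and say nothing about a prescribed value of $\theta$. Theorem~\ref{thm:3} counts the simulations made once a nearly optimal summary is available, and does not bound the cost of learning it. All coordinates of $\theta$ must share one rate. Fractional Gaussian noise with long memory is not strongly mixing, and the block construction for Condition~\ref{c:split} does not apply to it. Finally, for mixing coefficients of order $(\log r)^{-a}$ we have shown that exceptional sample sizes can occur if $a<1$ and cannot occur if $a>4$. We have not found the critical value of $a$.

\section*{Supplementary Material}

\section{Proof of Results from Section \ref{sec:post}}

\subsection{Overview and Notation}

We measure information by the mean squared difference quotient of $\xi_n$. Lemmas \ref{l:block}--\ref{l:grow} show that, per observation, this energy is almost nondecreasing as the sample size grows and the step shrinks. A telescoping sum then shows that it is almost constant at most scales. Lemmas \ref{l:flat} and \ref{l:limit} identify the case of equality as a normal shift experiment.

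Extend the model to all $\theta\in\R^p$ by repeated reflection in the faces of $\cP$, but keep $\pi=0$ outside $\cP$. The extended model has period two in each coordinate and inherits Conditions \ref{c:lip}, \ref{c:split} and \ref{c:rate}. Below, $\int\cdots\,d\theta$ is the average over a period, and so is invariant under translation. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on $\theta$ or on the integer $k$ introduced below.

Let $e_1,\ldots,e_p$ be the coordinate vectors, and define
\begin{gather*}
h_n(\theta,\theta')=\tfrac12\|\xi_n(\theta)-\xi_n(\theta')\|^2=1-\langle\xi_n(\theta),\xi_n(\theta')\rangle,\\
D_i^\delta\xi_n(\theta)=\frac{\xi_n(\theta+\delta e_i)-\xi_n(\theta)}{\delta},\qquad
\cE(n,\delta)=\sum_{i=1}^p\int\|D_i^\delta\xi_n(\theta)\|^2\,d\theta.
\end{gather*}
We call $h_n$ the squared Hellinger distance. We often use the inequality $\tv(P_\theta^n,P_{\theta'}^n)\le\|\xi_n(\theta)-\xi_n(\theta')\|$. For $M\ge1$ let
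\[
B_M=\big\{\theta\in\cP:\ \sup_nP_\theta^n(a_n|\tilde\theta_n-\theta|>M)\le1/4\big\}.
\]
By Condition~\ref{c:pilot} these sets increase to almost all of $\cP$. Considering the event $\{a_n|\tilde\theta_n-\theta|\le M\}$ shows that
\begin{equation}\label{eq:sep}
\|\xi_n(\theta)-\xi_n(\theta')\|\ge1/2\qquad(\theta,\theta'\in B_M,\ a_n|\theta-\theta'|>2M).
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}}

The lemmas are proved in \S\,\ref{sec:lem}. Conditions \ref{c:lip}--\ref{c:split} are assumed in Lemmas \ref{l:energy}--\ref{l:limit}.

\begin{lemma}\label{l:block}
Let $P$ and $Q$ be laws with squared Hellinger distance $h$. Let $Y^{(1)},\ldots,Y^{(K)}$ have dependence coefficient at most $\beta$ under both, and let $h^{(j)}$ be the squared Hellinger distance between the two laws of $Y^{(j)}$. Then, for every $R\ge2$,
\[
1-h\le\prod_{j=1}^K\big(1-h^{(j)}+8h^{(j)}/R\big)+R^K\beta.
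\]
\end{lemma}

\begin{lemma}\label{l:energy}
For every $\delta>0$ and positive integer $\nu$,
\begin{equation}\label{eq:var}
\cE(n,\delta)-\cE(n,\nu\delta)=\sum_{i=1}^p\frac1\nu\sum_{l=0}^{\nu-1}\int\|D_i^\delta\xi_n(\theta+l\delta e_i)-D_i^{\nu\delta}\xi_n(\theta)\|^2\,d\theta.
\end{equation}
For all large $n$ and all $\delta\le1/a_n$, we have $\cE(n,\delta)\ge ca_n^2$.
\end{lemma}

For a large integer $k$, write
\[
K=k^4,\quad m=\lfloor n/K\rfloor,\quad \delta=\frac1{ka_n},\quad\delta'=\frac1{ka_m},\quad \nu=\lfloor\delta'/\delta\rfloor,\quad\eta_k=k^{-2}+1-K'/K,
\]
so that $\eta_k\to0$. Define the gain in information per observation from size $m$ to size $n$ by
\[
G_k(n)=\log\{\cE(n,\delta)/n\}-\log\{\cE(m,\delta')/m\}.
\]

\begin{lemma}\label{l:grow}
For each large $k$ there is $N_k$ such that the following hold for $n\ge N_k$. First, $\max(\rho_m,\rho_n)\le k^{-4}$, $n\le(1+k^{-2})Km$ and $\int\beta_{n,K}(\theta)\,d\theta\le1/k$. Second,
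\begin{gather}
Ka_m^2\le Ca_n^2,\label{eq:ratio}\\
\int\big(K\|D_i^\delta\xi_m\|^2-\|D_i^\delta\xi_n\|^2\big)_+\,d\theta\le C\eta_ka_n^2\qquad(i=1,\ldots,p),\label{eq:point}\\
K\cE(m,\delta')-C\eta_ka_n^2\le K\cE(m,\nu\delta)\le K\cE(m,\delta)\le\cE(n,\delta)+C\eta_ka_n^2.\label{eq:chain}
\end{gather}
Third, $ca_n^2\le\cE(n,\delta)\le Ca_n^2$ and $G_k(n)\ge-C\eta_k$.
\end{lemma}

In the next two lemmas $k=k_n$ depends on $n$. Put $\theta_t=\theta+t/a_n$ and
\begin{equation}\label{eq:J}
v_i(\theta)=K^{1/2}a_n^{-1}D_i^{\nu\delta}\xi_m(\theta),\qquad J_n(\theta)_{ij}=4\langle v_i(\theta),v_j(\theta)\rangle.
\end{equation}

\begin{lemma}\label{l:flat}
Let $n\to\infty$ in an infinite set along which $k_n\to\infty$, $n\ge N_{k_n}$ and $G_{k_n}(n)_+\to0$. Then $J_n$ is uniformly bounded and
\begin{equation}\label{eq:slow}
|J_n(\theta)-J_n(\theta')|\le Ck^{-1}a_n|\theta-\theta'|+Ck\rho_m.
\end{equation}
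For every $t\in\R^p$, $b>0$ and $i$, the following functions of $\theta$ tend to zero in $L^1(d\theta)$:
\begin{gather}
\Big\|K^{1/2}\{\xi_m(\theta_t)-\xi_m(\theta)\}-\sum_jt_jv_j(\theta)\Big\|,\label{eq:A}\\
\big\{\|\xi_n(\theta_{t+be_i})-\xi_n(\theta_t)\|-b\|v_i(\theta)\|\big\}_+,\label{eq:B}\\
\beta_{n,K}(\theta_t).\label{eq:C}
\end{gather}
\end{lemma}

\begin{lemma}\label{l:limit}
Fix $\theta$. Suppose that along some sequence of sample sizes $k_n\to\infty$, $J_n(\theta)\to J$, and \eqref{eq:A}--\eqref{eq:C} tend to zero for all $i$ and all rational $t$ and $b$. Then, under $P_\theta^n$, the finite-dimensional distributions of
\[
\log\{f_n(Y\mid\theta_t)/f_n(Y\mid\theta)\}\qquad(t\in\Q^p)
\]
converge to those of $t^TZ-t^TJt/2$, where $Z\sim N(0,J)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Fix $k$ and iterate \eqref{eq:ratio} until the sample size falls below $N_k$. This takes $\log n/\log K+O(1)$ steps, so
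\[
\liminf\frac{\log a_n}{\log n}\ge\frac12-\frac{\log C}{2\log K}.
\]
Letting $k\to\infty$ proves (i).

For (ii) we first choose $\cN$. Fix $k$ and let $\psi(n)=\log[\cE\{n,1/(ka_n)\}/n]$ for large $n$, with $\psi(n)=0$ otherwise. By Lemma~\ref{l:grow} and the assumption on $a_n$, we have $\psi(n)=o(\log n)$. Also $G_k(n)=\psi(n)-\psi(\lfloor n/K\rfloor)$ for large $n$. The sum of $1/n$ over the integers with $\lfloor n/K\rfloor=m$ is $1/m+O(1/m^2)$. Hence
\[
\sum_{N_k\le n\le N}\frac{G_k(n)}n=\sum_{N/K<n\le N}\frac{\psi(n)}n+O(1)=o(\log N).
\]
Since $G_k(n)\ge-C\eta_k$, Markov's inequality shows that the set $S_k=\{n\ge N_k:G_k(n)>\eta_k^{1/2}\}$ has upper logarithmic density at most $C\eta_k^{1/2}$. Enlarge the $N_k$ so that $N_{k+1}\ge N_k^2$ and
\[
\sum_{n\le N,\,n\in S_k}n^{-1}\le C\eta_k^{1/2}\log N\qquad(N\ge N_k).
\]
Put $k_n=k$ for $N_k\le n<N_{k+1}$, and let $\cN=\{n:n\notin S_{k_n}\}$. If $N_k\le N<N_{k+1}$, then
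\[
\sum_{n\le N,\,n\notin\cN}n^{-1}\le O(1)+C\log N\sum_{l\le k}2^{l-k}\eta_l^{1/2}=o(\log N).
\]
Thus $\cN$ has logarithmic density one, and Lemma~\ref{l:flat} applies along it.

We next prove \eqref{eq:lan}. Let the $i$th coordinate of $\Delta_n$ be
\[
\log\{f_n(Y\mid\theta_{e_i})/f_n(Y\mid\theta)\}+J_n(\theta)_{ii}/2,
\]
or zero if this is not finite. Every subsequence of $\cN$ has a further subsequence along which, for almost every $\theta$, \eqref{eq:A}--\eqref{eq:C} tend to zero for all rational $t$ and $b$. Fix such a subsequence and such a $\theta$. As $J_n(\theta)$ is bounded, we may apply Lemma~\ref{l:limit} along each subsequence on which it converges. It follows that the bounded Lipschitz distance between the law of $\Delta_n$ and $N\{0,J_n(\theta)\}$ tends to zero, and that for rational $t$ the remainder in \eqref{eq:lan} tends to zero in $P_\theta^n$-probability. The likelihood ratios at $t$ and $t'$ differ by at most $2(L|t-t'|+\rho_n)$ in $L^1(P_\theta^n)$, so the latter conclusion extends to all $t$. The square root of a likelihood ratio is bounded in $L^2(P_\theta^n)$, and therefore also
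\begin{equation}\label{eq:hell}
h_n(\theta,\theta_t)=1-\exp\{-t^TJ_n(\theta)t/8\}+o(1).
\end{equation}

Almost every $\theta\in\cP$ belongs to, and is a point of density of, $B_M$ for some integer $M=M(\theta)$. Then $\theta_t$ is within $o(1/a_n)$ of $B_M$. By \eqref{eq:sep} and Condition~\ref{c:lip}, $\liminf h_n(\theta,\theta_t)\ge1/8$ whenever $|t|>2M$. By \eqref{eq:hell}, every limit point of $J_n(\theta)$ along our subsequence has smallest eigenvalue at least $(2M)^{-2}$.

The initial subsequence was arbitrary, and $M(\theta)$ does not depend on it. Thus the conclusions of the last two paragraphs hold in Lebesgue measure along the whole of $\cN$, and hence in prior probability. This gives \eqref{eq:lan}, the limit for $\Delta_n$, and $J_n(\theta)^{-1}=O_p(1)$.

It remains to treat the posterior. Let
\[
\Lambda_n(t)=\frac{\pi(\theta_t)f_n(Y\mid\theta_t)}{\pi(\theta)f_n(Y\mid\theta)},\qquad
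\lambda_n(t)=\exp\{t^T\Delta_n-t^TJ_n(\theta)t/2\}.
\]
Translation is continuous in $L^1$, so $\pi(\theta_t)/\pi(\theta)=1+o_p(1)$ and $\Lambda_n(t)-\lambda_n(t)=o_p(1)$. The normal approximation to $\Delta_n$ and the boundedness of $J_n$ give
\[
\lim_{R\to\infty}\liminf_nE\min\{\Lambda_n(t),R\}=\lim_{R\to\infty}\liminf_nE\min\{\lambda_n(t),R\}=1.
\]
As $E\Lambda_n(t)\le1$, the sequence $\Lambda_n(t)$ is uniformly integrable. Hence $E\{|\Lambda_n(t)-\lambda_n(t)|\one(|\Delta_n|\le R)\}$ tends to zero, and it is at most $1+e^{R|t|}$. By dominated convergence and the tightness of $\Delta_n$,
\begin{equation}\label{eq:ball}
\int_{|t|\le T}|\Lambda_n(t)-\lambda_n(t)|\,dt=o_p(1)\qquad(T>0).
\end{equation}

Let $\theta'$ be drawn from $\pi(\cdot\mid Y)$, independently of $\theta$ given $Y$. Given $(\theta,Y)$, the density of $t=a_n(\theta'-\theta)$ is proportional to $\Lambda_n(t)$. The integral of $\lambda_n$ over $\{|t|\le T\}$ is bounded away from zero in probability. So \eqref{eq:ball} shows that the law of $t$ and the law $N\{J_n(\theta)^{-1}\Delta_n,J_n(\theta)^{-1}\}$, both conditioned on this ball, are $o_p(1)$ apart in total variation.

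The pairs $(\theta',Y)$ and $(\theta,Y)$ have the same law. Condition~\ref{c:pilot} therefore gives
\[
a_n|\theta'-\theta|\le a_n|\theta'-\tilde\theta_n|+a_n|\tilde\theta_n-\theta|=O_p(1).
\]
The mean and variance of the normal law are also $O_p(1)$. We may thus remove the conditioning by letting $T\to\infty$. Comparing medians gives $a_n(\hat\theta_n-\theta)=J_n(\theta)^{-1}\Delta_n+o_p(1)$, which proves \eqref{eq:clt}. Finally, $J_n(\hat\theta_n)-J_n(\theta)=o_p(1)$ by \eqref{eq:slow}, and \eqref{eq:bvm} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

Let $e$ be a unit vector, and let $\chi$ be a function from $\R^p$ to $[0,1]$ with period two in each coordinate and Lipschitz constant $\ell$. Define
\[
\Psi(n,\delta)=\frac2{n\delta^2}\int\chi(\theta)h_n(\theta,\theta+\delta e)\,d\theta.
\]

\begin{lemma}\label{l:sum}
Assume the conditions of Theorem~\ref{thm:2}. For each $b\in(0,1]$ there is $m_0$ such that, for all $m\ge m_0$ and all $e$ and $\chi$,
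\[
\liminf_{n\to\infty}\Psi(n,bn^{-1/2})\ge\Psi(m,bm^{-1/2})-C(b^2+\ell m^{-1/2}).
\]
The constant $C$ does not depend on $b$, $m$, $e$ or $\chi$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Take $\chi=1$, $b=1/k$ and $e=e_1,\ldots,e_p$. Lemma~\ref{l:sum} shows that the upper and lower limits of $\cE(n,k^{-1}n^{-1/2})/n$ differ by at most $Ck^{-2}$. Both are at least $c$, so $\limsup_nG_k(n)\le Ck^{-2}$. If $k_n\to\infty$ slowly enough, Lemma~\ref{l:flat} therefore applies along all the integers, and so does the rest of the proof of Theorem~\ref{thm:1}(ii).

Fix $e$ and put $\phi_n(\theta)=e^TJ_n(\theta)e$. Since \eqref{eq:hell} holds in measure,
\[
4\Psi(n,bn^{-1/2})=\int\chi\phi_n\,d\theta+O(b^2)+o(1),
\]
uniformly in $\chi$. Let $\phi$ be any weak limit point of $\phi_n$ in $L^2(d\theta)$. Apply Lemma~\ref{l:sum} and let $b\to0$. For any weights $\chi_m$ with Lipschitz constants $o(m^{1/2})$, we obtain
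\begin{equation}\label{eq:weak}
\liminf_{m\to\infty}\int\chi_m(\phi-\phi_m)\,d\theta\ge0.
\end{equation}
Using a fixed $\chi$ shows that $\phi$ dominates every other weak limit point. By symmetry the weak limit is unique. By \eqref{eq:slow} with $\rho_m=0$, we may next take $\chi_m$ to be a constant multiple of $\phi_m$. Then \eqref{eq:weak} gives $\limsup\int\phi_m^2\,d\theta\le\int\phi^2\,d\theta$, so the convergence is strong. Polarization gives $J_n\to J$ in $L^2$. As $J_n(\theta)^{-1}=O_p(1)$ under the uniform prior, $J$ is positive definite almost everywhere.
\end{proof}

\subsection{Proof of Lemmas}\label{sec:lem}

\begin{proof}[Proof of Lemma \ref{l:block}]
Let $p_j$ and $q_j$ be densities of $Y^{(j)}$ under $P$ and $Q$. Let $w_j$ be $(q_j/p_j)^{1/2}$ clipped to $[1/R,R]$. On the set where $q_j<p_j/R^2$ we have $(p_j^{1/2}-q_j^{1/2})^2\ge p_j/4$, so this set has $P$-probability at most $8h^{(j)}$. Consequently
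\[
E_Pw_j\le1-h^{(j)}+8h^{(j)}/R,
\]
and by symmetry the same bound holds for $E_Qw_j^{-1}$. Put $w=\prod_jw_j(Y^{(j)})$. The inequality between arithmetic and geometric means gives $1-h\le(E_Pw+E_Qw^{-1})/2$. Each of these two expectations is within $R^K\beta$ of the product of the expectations of its factors.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:energy}]
The vector $D_i^{\nu\delta}\xi_n(\theta)$ is the mean of the $\nu$ vectors $D_i^\delta\xi_n(\theta+l\delta e_i)$. Their variance is their mean squared norm minus the squared norm of their mean. Integrating, and using translation invariance, gives \eqref{eq:var}.

Choose $M$ so that $B_M$ has Lebesgue measure at least $9/10$. If $\delta\le1/a_n$, some multiple $\nu\delta$ lies in $[3M/a_n,4M/a_n]$. For large $n$, both $\theta$ and $\theta+\nu\delta e_1$ belong to $B_M$ for a set of $\theta$ of Lebesgue measure at least $1/2$. By \eqref{eq:var} and \eqref{eq:sep}, $\cE(n,\delta)\ge\cE(n,\nu\delta)\ge ca_n^2$.
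\end{proof}

\begin{proof}[Proof of Lemma \ref{l:grow}]
Fix $k$. The first assertions hold for large $n$, the one about $\beta_{n,K}$ by dominated convergence. Let $x_n$ be any sequence of step lengths, and evaluate $h_m$ and $h_n$ at $(\theta,\theta+x_ne_i)$. Apply Lemma~\ref{l:block} with $\beta=\beta_{n,K}(\theta)+\beta_{n,K}(\theta+x_ne_i)$. Letting $n\to\infty$ and then $R\to\infty$ gives
\begin{equation}\label{eq:prod}
\int\{1-(1-h_m)^{K'}-h_n\}_+\,d\theta\to0.
\end{equation}

First take $x_n=1/(k^2a_m)$. Condition~\ref{c:lip} gives $Kh_m\le C$, so $1-(1-h_m)^{K'}\ge cKh_m$. Lemma~\ref{l:energy} gives $\sum_i\int Kh_m\,d\theta\ge c$. Thus $\sum_i\int h_n\,d\theta\ge c$ for large $n$. But $h_n\le\{La_n/(k^2a_m)+k^{-4}\}^2$, and \eqref{eq:ratio} follows if $k$ is large.

Next take $x_n=\delta$. By \eqref{eq:ratio} and Condition~\ref{c:lip}, $Kh_m\le Ck^{-2}$. Therefore
\[
1-(1-h_m)^{K'}\ge K'h_m-(Kh_m)^2\ge Kh_m-Ck^{-2}\eta_k.
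\]
Insert this in \eqref{eq:prod} and multiply by $2/\delta^2=2k^2a_n^2$ to obtain \eqref{eq:point} for large $n$.

The last inequality in \eqref{eq:chain} follows from \eqref{eq:point}, and the middle one from \eqref{eq:var}. For the first, \eqref{eq:ratio} gives $\delta/\delta'\le Ck^{-2}$, so $\nu\ge ck^2$. Since $0\le\delta'-\nu\delta<\delta$, Condition~\ref{c:lip} gives
\[
\|D_i^{\nu\delta}\xi_m-D_i^{\delta'}\xi_m\|\le2(La_m\delta+\rho_m)/\delta'\le Ca_mk^{-2}.
\]
Both difference quotients have norm at most $Ca_m$, so $K|\cE(m,\nu\delta)-\cE(m,\delta')|\le Ck^{-2}a_n^2$.

The bounds on $\cE(n,\delta)$ follow from Lemma~\ref{l:energy} and Condition~\ref{c:lip}. With \eqref{eq:chain} they give $K\cE(m,\delta')\le(1+C\eta_k)\cE(n,\delta)$, and hence $G_k(n)\ge-C\eta_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:flat}]
Put
\[
u_i=K^{1/2}a_n^{-1}D_i^\delta\xi_m,\qquad U_i=a_n^{-1}D_i^\delta\xi_n.
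\]
By Condition~\ref{c:lip} and Lemma~\ref{l:grow}, the norms of $u_i$, $U_i$ and $v_i$ are at most $C$. As $a_n\nu\delta\ge ck$, we also have
\begin{equation}\label{eq:v}
\|v_i(\theta)-v_i(\theta')\|\le C|\theta-\theta'|/(\nu\delta)+Ck\rho_m.
\end{equation}
This proves \eqref{eq:slow}. The last term is at most $Ck^{-3}$.

Since $G_k(n)_+\to0$, we have $\cE(n,\delta)\le K\cE(m,\delta')+o(a_n^2)$. All the members of \eqref{eq:chain} therefore agree to within $o(a_n^2)$. By \eqref{eq:var},
\[
\omega_n=\frac1\nu\sum_{l=0}^{\nu-1}\int\|u_i(\theta+l\delta e_i)-v_i(\theta)\|^2\,d\theta\to0.
\]
Given $\gamma\in(0,1)$, one of the integrals with $l\le\gamma\nu$ is at most $\omega_n/\gamma$. For this $l$, \eqref{eq:v} shows that $\|v_i(\theta+l\delta e_i)-v_i(\theta)\|\le C\gamma+o(1)$. Translating, and letting $\gamma\to0$, gives
\begin{equation}\label{eq:uv}
\int\|u_i-v_i\|^2\,d\theta\to0.
\end{equation}
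By \eqref{eq:point}, $\int(\|u_i\|^2-\|U_i\|^2)_+\,d\theta\to0$ for each $i$. The near equality in \eqref{eq:chain} gives $\sum_i\int(\|u_i\|^2-\|U_i\|^2)\,d\theta\to0$. The negative parts must then tend to zero as well, and with \eqref{eq:uv} we obtain
\begin{equation}\label{eq:Uv}
\int\big|\,\|U_i\|-\|v_i\|\,\big|\,d\theta\to0.
\end{equation}

Now move from $\theta_t$ to $\theta_{t+be_i}$ in steps of length $\delta$. Bounding the incomplete final step by Condition~\ref{c:lip} gives
\begin{align*}
K^{1/2}\{\xi_m(\theta_{t+be_i})-\xi_m(\theta_t)\}&=k^{-1}\sum_{0\le l<\lfloor bk\rfloor}u_i(\theta_t+l\delta e_i)+O(k^{-1}),\\
\|\xi_n(\theta_{t+be_i})-\xi_n(\theta_t)\|&\le k^{-1}\sum_{0\le l<\lfloor bk\rfloor}\|U_i(\theta_t+l\delta e_i)\|+O(k^{-1}).
\end{align*}
By \eqref{eq:v}--\eqref{eq:Uv} and translation invariance, the right-hand sides differ from $bv_i(\theta)$ and $b\|v_i(\theta)\|$ by $o(1)$ in $L^1(d\theta)$. This proves the claim for \eqref{eq:B} and, on changing one coordinate at a time, for \eqref{eq:A}. The integral of \eqref{eq:C} is at most $1/k$.
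\end{proof}

\begin{proof}[Proof of Lemma \ref{l:limit}]
Write $\zeta_t=\xi_m(\theta_t)$, $v_i=v_i(\theta)$ and $P_t=P^n_{\theta_t}$. We first construct a statistic $S$ whose law under $P_t$ converges to $N(Jt,J)$ for every $t\in\Q^p$.

For a positive integer $T$, let $r_\pm=K^{1/2}(\zeta_{\pm Te_i}-\zeta_0)\mp Tv_i$. Then $\|r_\pm\|\to0$ by the assumption on \eqref{eq:A}. The functions $\zeta_{\pm Te_i}$ are nonnegative, so pointwise
\[
T|v_i|\le K^{1/2}\zeta_0+|r_+|+|r_-|.
\]
On the set $A=\{T|v_i|>2K^{1/2}\zeta_0\}$ we thus have $T|v_i|\le2(|r_+|+|r_-|)$, and so $\|v_i\one_A\|\to0$. This remains true if $T=T_n\to\infty$ slowly enough. For such a sequence, put $g_i=2v_i/\zeta_0$ on $A^c\cap\{\zeta_0>0\}$ and $g_i=0$ elsewhere. Then $\sup|g_i|=o(K^{1/2})$ and $\|g_i\zeta_0-2v_i\|\to0$. As $\|\zeta_t-\zeta_0\|=O(K^{-1/2})$, it follows that
\[
\|g_i\zeta_t-2v_i\|\to0\qquad(t\in\Q^p).
\]
Also $\langle v_i,\zeta_0\rangle\to0$, since $K^{1/2}\langle\zeta_{e_i}-\zeta_0,\zeta_0\rangle=-K^{1/2}\|\zeta_{e_i}-\zeta_0\|^2/2\to0$.

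Let $\mu_t$ be the mean of $g=(g_1,\ldots,g_p)^T$ under the density $\zeta_t^2$. These relations show that $\mu_t\to0$, that the covariance matrix of $g$ tends to $J$, and that
\[
K^{1/2}(\mu_t-\mu_0)_i=\langle K^{1/2}(\zeta_t-\zeta_0),g_i(\zeta_t+\zeta_0)\rangle\to(Jt)_i.
\]
Using the blocks of Condition~\ref{c:split}, define
\[
S=K^{-1/2}\sum_{j=1}^{K'}\{g(Y^{(j)})-\mu_0\}.
\]
The normalized summands are uniformly $o(1)$, and $K'/K\to1$. If the blocks were independent, Lindeberg's theorem would give the limit $N(Jt,J)$ under $P_t$. Their dependence changes the characteristic function of $S$ by at most $\beta_{n,K}(\theta_t)$, so this limit holds.

We now show that $S$ is sufficient in the limit. Choose positive weights $w_t$ $(t\in\Q^p)$ with sum one, and let $M_n=\sum_tw_tP_t$. Under $M_n$ the vector $\{S,(dP_t/dM_n)_{t\in\Q^p}\}$ is tight in $\R^p\times\prod_t[0,1/w_t]$. Pass to a subsequence along which its law converges to a law $M$, and denote the coordinates of the limit by $S$ and $z_t$. The law of the vector under $P_t$ converges to $z_t\,dM$. In particular, $S\sim N(Jt,J)$ under $z_t\,dM$.

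Put $\varphi_t=z_t^{1/2}\in L^2(M)$. The $z_t$ are bounded, so Hellinger distances pass to the limit, and the assumption on \eqref{eq:B} gives
\[
\|\varphi_{t+be_i}-\varphi_t\|\le bJ_{ii}^{1/2}/2.
\]
Thus $\varphi$ extends to a Lipschitz map on $\R^p$. By continuity, $S\sim N(Jt,J)$ under $\varphi_t^2\,dM$ for every $t$. A Lipschitz map into a Hilbert space is differentiable almost everywhere, and at a point of differentiability $\|2\partial_i\varphi_t\|^2\le J_{ii}$.

The density of $N(Jt,J)$ with respect to $N(0,J)$ is $\exp(t^Tx-t^TJt/2)$, even if $J$ is singular. Differentiating the expectation of a bounded function $F(S)$ therefore gives
\[
\langle2\partial_i\varphi_t,F(S)\varphi_t\rangle=\langle(S-Jt)_i\varphi_t,F(S)\varphi_t\rangle.
\]
Hence $(S-Jt)_i\varphi_t$ is the orthogonal projection of $2\partial_i\varphi_t$ on the closure of the vectors $F(S)\varphi_t$. Its squared norm is already $J_{ii}$, so
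\[
2\partial_i\varphi_t=(S-Jt)_i\varphi_t.
\]
For each $R$, the map $t\mapsto\one(|S|\le R)\exp(-t^TS/2+t^TJt/4)\varphi_t$ is thus locally Lipschitz with zero derivative almost everywhere, and so is constant. We conclude that
\[
z_t=z_0\exp(t^TS-t^TJt/2)
\]
almost everywhere. Under $z_0\,dM$ we have $z_0>0$ almost surely, and the continuous mapping theorem gives the stated limit along our subsequence. That limit does not depend on the subsequence, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sum}]
In this proof $m$, $K$, $\delta$ and $\delta'$ are free variables. Condition~\ref{c:lip} gives $\Psi\le L^2$. We use two inequalities, for refining the step and for enlarging the sample.

The first is that, for $\delta\le\delta'$,
\begin{equation}\label{eq:refine}
\Psi(n,\delta)\ge\Psi(n,\delta')-C(\ell\delta'+\delta/\delta'),
\end{equation}
where the term $\delta/\delta'$ can be omitted if $\delta'/\delta$ is an integer. For an integer ratio this follows by convexity, as in \eqref{eq:var}, since translating $\chi$ by at most $\delta'$ changes it by at most $\ell\delta'$. In general, rounding $\delta'$ down to a multiple of $\delta$ changes $\Psi$ by at most $C\delta/\delta'$, as in the proof of Lemma~\ref{l:grow}.

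The second is that, for $1\le r\le m\le n$,
\begin{equation}\label{eq:enlarge}
\Psi(n,\delta)\ge\Psi(m,\delta)-C\Big\{n\delta^2+\frac{\alpha(r)^{1/2}}{m\delta^2}+\frac rm+\frac mn\Big\},
\end{equation}
where the term $m/n$ can be omitted if $n=2m+r$. To prove it, evaluate all Hellinger distances at $(\theta,\theta+\delta e)$. Lemma~\ref{l:block} with two blocks and $R=\alpha(r)^{-1/4}$ gives
\[
h_{l+l'+r}\ge h_l+h_{l'}-C\{h_l^2+h_{l'}^2+\alpha(r)^{1/2}\}.
\]
If $R<2$ this bound is trivial, and if $\alpha(r)=0$ we let $R\to\infty$. Put $F(K)=h_{K(m+r)-r}$ and $x=(m+r)\delta^2$, so that $F(K)\le L^2Kx$. For $K=K_1+K_2$ we obtain
\[
F(K)\ge F(K_1)+F(K_2)-C_1\{K^2x^2+\alpha(r)^{1/2}\}
\]
with a constant $C_1$. If $K_1=\lfloor K/2\rfloor$ and $K\ge2$, then $K_1^2+K_2^2\le2K^2/3$. Induction therefore gives
\[
F(K)\ge Kh_m-3C_1K^2x^2-C_1(K-1)\alpha(r)^{1/2}.
\]
Take the largest $K$ with $K(m+r)-r\le n$. Condition~\ref{c:rate} implies that $h_n$ is nondecreasing in $n$, so $h_n\ge F(K)$. Multiplying by $2\chi/(n\delta^2)$ and integrating proves \eqref{eq:enlarge}.

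Starting from $n_0=m$, define
\[
r_j=\lceil n_j^{1/2}\rceil,\qquad n_{j+1}=2n_j+r_j,\qquad
\sigma_j=\max_{0\le i\le j}2^{i-j}\{\alpha(r_i)^{1/4}+n_i^{-1/2}\}.
\]
Then $\sigma_j/2\le\sigma_{j+1}\le\sigma_j$. Since $r_j\ge2^{j/2}m^{1/2}$, Condition~\ref{c:rate} implies that $\sum_j\sigma_j\to0$ as $m\to\infty$. Choose $m_0$ so that this sum is at most $b^2$ for $m\ge m_0$.

Let $\delta_j$ be the largest number of the form $2^{-i}bm^{-1/2}$ $(i=0,1,\ldots)$ with $n_j\delta_j^2\le\sigma_j$. Then $n_j\delta_j^2\ge\sigma_j/4$, each ratio $\delta_j/\delta_{j+1}$ is an integer less than five, and $\sum_j\delta_j\le Cm^{-1/2}$. Pass from $(m,bm^{-1/2})$ to $(n_0,\delta_0)$ by \eqref{eq:refine}. Then pass from $(n_j,\delta_j)$ to $(n_{j+1},\delta_j)$ by \eqref{eq:enlarge}, and on to $(n_{j+1},\delta_{j+1})$ by \eqref{eq:refine}. These two steps lose at most $C(\sigma_j+\ell\delta_j)$. Thus, for every $j$,
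\begin{equation}\label{eq:ladder}
\Psi(n_j,\delta_j)\ge\Psi(m,bm^{-1/2})-C(b^2+\ell m^{-1/2}).
\end{equation}

Finally, fix $T\ge1$. For large $n$, put $\delta=bn^{-1/2}$ and let $j$ be the last index with $\delta_j\ge T\delta$. Then $\delta_j\le5T\delta$, $n_j/n\le\sigma_j/b^2$, and $j\to\infty$ as $n\to\infty$. Applying \eqref{eq:refine}, and then \eqref{eq:enlarge} with $r=r_j$, gives
\[
\Psi(n,\delta)\ge\Psi(n_j,\delta_j)-C(\ell\delta_j+T^{-1}+b^2+T^2\sigma_j+\sigma_j/b^2).
\]
Combine this with \eqref{eq:ladder}, and let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

The second example uses slowly varying spectral densities, as do counterexamples to the central limit theorem under weak mixing conditions \citep{Bradley87}. In both examples, observation $j$ has complex coordinates
\[
y_{j,k}=\exp(\im\lambda_k\theta)+z_{j,k}.
\]
The real and imaginary parts of the sequences $(z_{j,k})_j$, for all $k$, are mutually independent centred stationary Gaussian processes. Those for coordinate $k$ have autocovariances $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\im jx}F_k(x)\,dx$, where
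\[
F_k=n_k(1+n_k^2w^2)W_k,\qquad w=w(x)=|1-e^{\im x}|.
\]
The numbers $n_k$ and $\lambda_k$ and the functions $W_k\ge1$ are specified below.

Let $1/Q_k(n)$ be the smallest variance of a weighted mean of $n$ consecutive real parts of coordinate $k$, with weights summing to one. The corresponding weighted means of the data are sufficient for $\theta$. They have the form
\[
Z_k=\exp(\im\lambda_k\theta)+Q_k(n)^{-1/2}(\epsilon_k+\im\epsilon_k'),
\]
with independent standard normal errors. Hence Condition~\ref{c:lip} holds with $\rho_n=0$ if
\begin{equation}\label{eq:info}
\sum_k\lambda_k^2Q_k(n)\le Ca_n^2.
\end{equation}
We have
\begin{equation}\label{eq:Q}
Q_k(n)\le C\int_{-\pi}^\pi\frac{\min(n^2,w^{-2})}{F_k}\,dx,\qquad
\frac1{Q_k(n)}\le C\int_{-\pi}^\pi\min\{1,(nw)^{-4}\}F_k\,dx.
\end{equation}
For the first bound, write the sum of the weights as their inner product with the indicator of $\{1,\ldots,n\}$, and apply Parseval's identity and the Cauchy--Schwarz inequality. For the second, take as weights the convolution of two uniform distributions on $\lceil n/2\rceil$ points. The first bound gives
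\begin{equation}\label{eq:Qup}
Q_k(n)\le C\min(n/n_k,\,n^2/n_k^2).
\end{equation}

We claim that, under \eqref{eq:info}, $d_n$ cannot tend to zero along a sequence of sample sizes for each of which some $k$ satisfies $Q_k(n)\ge c$ and $\lambda_k\ge ca_n$. Suppose that it does. There are then normal densities, depending on $Y$, whose ratio $R(\theta,Y)$ to the posterior density is $1+o_p(1)$. Put $\delta=1/\lambda_k$. For $j=1,2,3$, the log-likelihood ratio between $\theta+j\delta$ and $\theta$ is normal with uniformly bounded variance. By contiguity and the uniformity of the prior, $R(\theta+j\delta,Y)=1+o_p(1)$ too. The logarithm of a normal density is quadratic. Hence the third difference of the log-likelihood at $\theta$, with step $\delta$, is $o_p(1)$. But given $\theta$ this difference is normal with variance at least $Q_k(n)|e^{\im}-1|^6\ge c$, a contradiction.

For (i), take $n_k=2^k$, $\lambda_k=n_k^H$ and $W_k=1$, for $k\ge0$. The process is one-dependent. Since $1<2H<2$, \eqref{eq:Qup} implies \eqref{eq:info} with $a_n=n^H$. By \eqref{eq:Q}, $Q_k(n)\ge cn/n_k$ when $n_k\le n$. Taking $n_k\le n<2n_k$ in the claim gives $\liminf d_n>0$.

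To check Condition~\ref{c:pilot}, choose $\tilde\theta_n\in[0,1]$ with $|Z_k-\exp(\im\lambda_k\tilde\theta_n)|\le1/10$ for all $k\le k^*$, where $k^*\le\log_2n$ is as large as possible. Fix $\eta\in(0,1)$. By Chebyshev's inequality, with probability at least $1-C\eta$ the true value meets these constraints for all $k$ with $n_k\le\eta n$. On this event $|\exp\{\im\lambda_k(\tilde\theta_n-\theta)\}-1|\le1/5$ for those $k$. Since $\lambda_0=1$ and $\lambda_{k+1}\le2\lambda_k$, induction gives $\lambda_k|\tilde\theta_n-\theta|\le1/4$. Therefore $|\tilde\theta_n-\theta|\le(\eta n)^{-H}$.

For (ii), take, for $k\ge1$,
\[
n_k=2^{2^k},\qquad\lambda_k=n_k^{1/2},\qquad\gamma_k=k2^{-k-1}\le\tfrac14,\qquad
W_k=\Big(\frac{n_k^{-2}+w^2}{n_{k+1}^{-2}+w^2}\Big)^{\gamma_k}.
\]
Add one further coordinate, consisting of independent $N(\theta,1)$ variables. This gives Condition~\ref{c:pilot}, adds $n$ to the left-hand side of \eqref{eq:info}, and does not affect third differences. As $(n_k/n_{k+1})^{2\gamma_k}=2^{-k}$, we have $1/W_k\le2^{-k}+(n_kw)^{2\gamma_k}$. By \eqref{eq:Q},
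\[
n_kQ_k(n)\le Cn\{2^{-k}+(n_k/n)^{2\gamma_k}\}.
\]
This is at most $Cn2^{-k}$ if $n\ge n_{k+1}$. Using \eqref{eq:Qup} for the other values of $k$ proves \eqref{eq:info} with $a_n=n^{1/2}$. Since $W_k\le1+(n_kw)^{-1/2}$, \eqref{eq:Q} also gives $Q_k(n_k)\ge c$. The claim shows that $d_{n_k}$ does not tend to zero.

It remains to bound the mixing coefficients. For jointly Gaussian families, the maximal correlation between arbitrary square-integrable functions equals that between linear functions \citep{KR}. As the coordinates are independent, it suffices to bound the latter for each $k$. Coordinate $k$ is a first-order moving average of a process with spectral density $W_k$, so we may consider that process instead, at the cost of one lag.

Its maximal linear correlation at lag $r$ is at most $\sup_x|1-\psi(x)/W_k(x)|$ for any bounded $\psi$ whose Fourier coefficients vanish at all indices less than or equal to $-r$. Indeed, subtracting $\psi$ from $W_k$ leaves the covariance unchanged, and the Cauchy--Schwarz inequality gives the bound; this is the argument of \citet{HS}. We can write $W_k=A|(1-\phi e^{\im x})/(1-\phi'e^{\im x})|^{2\gamma_k}$ with $A>0$ and $0<\phi,\phi'<1$. Taking for $\psi$ the same expression without the modulus gives the bound $2\pi\gamma_k$. Also $W_k$ has Lipschitz constant at most $Cn_{k+1}^2$, so Jackson's theorem provides a trigonometric polynomial $\psi$ giving the bound $Cn_{k+1}^2/r$. If $n_{k+1}^4\le r$, the second bound is at most $Cr^{-1/2}$. Otherwise $2^{k+3}>\log_2r$, and the first is at most $C\log\log r/\log r$. \qed

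\section{Proof of Results from Sections \ref{sec:abc} and \ref{sec:ex}}

\subsection{Proof of Theorem \ref{thm:3}}

Write $s=s_n(Y)$, $x=a_n(s-\hat\theta_n)$ and $V=I_p+J_n(\hat\theta_n)^{-1}$. By \eqref{eq:bvm}, the risk \eqref{eq:risk} equals
\[
1-E\{(\det V)^{-1/2}\exp(-x^TV^{-1}x/2)\}+o(1),
\]
uniformly over estimators. Comparing $s$ with $\hat\theta_n$ gives $E[(\det V)^{-1/2}\{1-\exp(-x^TV^{-1}x/2)\}]\to0$. As $V=O_p(1)$, we obtain $x=o_p(1)$. This proves (i). With \eqref{eq:slow}, it also shows that $E\,R_n(Y)\to0$, where
\[
R_n(Y)=\tv\{\pi(\cdot\mid Y),\Phi_n(s)\},\qquad\Phi_n(s)=N\{s,a_n^{-2}J_n(s)^{-1}\}.
\]

For (ii), let $\mu$ be the marginal law of $s$, and let $B(s)$ be the closed ball of radius $\varepsilon$ about $s$. Given $Y$, draw $Y'$ from the marginal law of the data, conditioned on its summary $s'$ lying in $B(s)$. Then
\[
\pabc(\cdot\mid s,\varepsilon)=E\{\pi(\cdot\mid Y')\mid Y\}.
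\]
The unconditional law of $Y'$ has density
\[
\int_{B(s')}\frac{\mu(ds)}{\mu\{B(s)\}}
\]
with respect to that of $Y$. We bound it by the covering argument of \citet{DW}. Partition $B(s')$ into $C_p$ sets of diameter at most $\varepsilon$, where $C_p$ depends only on $p$. If $s$ lies in one of them, $B(s)$ contains that set, so each set contributes at most one to the integral. Thus $E\,R_n(Y')\le C_pE\,R_n(Y)$. By convexity, the expectation in (ii) is at most
\[
(1+C_p)E\,R_n(Y)+E\,\tv\{\Phi_n(s),\Phi_n(s')\}.
\]
Here $a_n|s-s'|\le b$, $J_n$ is bounded, $J_n(s)^{-1}=O_p(1)$, and $J_n(s)-J_n(s')\to0$ uniformly by \eqref{eq:slow}. The last expectation is therefore at most $Cb+o(1)$, uniformly in $\varepsilon$.

For (iii), fix $b$. For any set $A$, the weights in Algorithm~\ref{alg} satisfy
\[
E\{w_j\one(\theta_j\in A)\mid Y\}=Z\,\pabc(A\mid s,\varepsilon),\qquad Z=a_n^p\mu\{B(s)\}.
\]
Partition $\cP$ into at most $C\varepsilon^{-p}$ sets of diameter at most $\varepsilon$. Those with $\mu$-measure at most $\gamma\varepsilon^p$ have total measure at most $C\gamma$. Hence $\pr(Z\le\gamma b^p)\le C\gamma$ for every $\gamma>0$.

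Let $D=\{\theta':a_n|\theta'-s|\le M,\ \pi(\theta')\le M\}$. When $\theta_j\in D$, the weight $w_j$ is bounded by a constant $C_M$. Treating $D$ and its complement separately gives
\[
E\bigg\{\Big|\frac1{NZ}\sum_jw_j\one(\theta_j\in A)-\pabc(A\mid s,\varepsilon)\Big|\ \bigg|\ Y\bigg\}\le\frac{C_M}{ZN^{1/2}}+2\pabc(D^c\mid s,\varepsilon).
\]
The error of the self-normalized estimate is at most the sum of these absolute errors for $A$ and for $\cP$. Using (ii) twice, and $E\,\pi(D^c\mid Y)=\pr(\theta\notin D)$, we obtain
\[
\limsup_nE|\hat\pi_N(A_n)-\pi(A_n\mid Y)|\le Cb+C\gamma+\frac{2C_M}{\gamma b^pN^{1/2}}+4\limsup_n\pr(\theta\notin D).
\]
By (i), the last term tends to zero as $M\to\infty$. Choose $b$ and $\gamma$ small, then $M$ large, and then $N$ large. \qed

\subsection{Proof of Proposition \ref{prop:shot}}

If the shifts in \eqref{eq:shot} are revealed, the data are equivalent to an independent $N(\theta,1)$ sample. Thus Condition~\ref{c:lip} holds with $a_n=n^{1/2}$, $L=1/2$ and $\rho_n=0$. Two blocks become independent if we delete the shifts that span the gap between them. For a gap of length $r\ge1$, the expected number of these is at most $\int_r^\infty x^{-\kappa}\,dx$. Hence Condition~\ref{c:rate} holds with $\alpha(r)=C(r+1)^{1-\kappa}$.

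For Condition~\ref{c:pilot} we use a recursive estimator, related to the remedian of \citet{RB}. A block of level zero is one observation. A block of level $j+1$ consists of two blocks of level $j$, separated by a gap $r_j=\lceil n_j^{1/2}\rceil$, where $n_j$ is the length of a block of level $j$. Then $2^j\le n_j\le C2^j$. Let $\tau_j=R(j+1)2^{-j/2}$, with $R$ to be chosen.

For a trial value $\vartheta$, put $W_0(\vartheta)=y_i-\vartheta$ at level zero. Let $U_j(\vartheta)$ be $W_j(\vartheta)$ clipped to $[-\tau_j,\tau_j]$, and let $W_{j+1}(\vartheta)$ be the mean of the two values of $U_j(\vartheta)$ in a block of level $j+1$. Each of these functions is nonincreasing, with Lipschitz constant one. Let $\tilde\theta_n$ be the smallest zero of $U_l$, where $l$ is the highest level with $n_l\le n$.

The noise in \eqref{eq:shot} is symmetric in law, so $E_\theta U_j(\theta)=0$. Therefore $V_j=2^jE_\theta W_j(\theta)^2$ satisfies both
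\[
V_{j+1}\le2V_j,\qquad V_{j+1}\le V_j+R^2(j+1)^2\alpha(r_j).
\]
It follows that, for any $j_0$,
\[
\sup_jV_j\le2^{j_0}V_0+R^2\sum_{j\ge j_0}(j+1)^2\alpha(r_j)<\infty.
\]
Choosing $j_0$ and then $R$ large makes $\sup_jV_j/R^2$ as small as we wish. Call a block of level $j$ bad if $|W_j(\theta)|>\tau_j/2$, and let $p_j$ be the probability of this. By Chebyshev's inequality we can fix $R$ so that $\sum_jp_j\le1/4$.

For fixed $j$, mixing implies that the proportion of bad blocks of level $j$ within the block of level $l$ converges in probability to $p_j$ as $l\to\infty$. The sum of these proportions over $j>j_1$ has expectation at most $\sum_{j>j_1}p_j$. Hence, with probability tending to one, at least half of the $2^l$ observations used belong to no bad block.

For large $l$ we have $\tau_l\le\tau_j$ for all $j\le l$. No block that is not bad is therefore clipped while $|\vartheta-\theta|<\tau_l/2$. With probability tending to one, $U_l$ thus has slope at most $-1/2$ on this interval. Since $U_l(\theta)$ is of order $2^{-l/2}=o(\tau_l)$ in probability, we obtain $|\tilde\theta_n-\theta|\le2|U_l(\theta)|$ with probability tending to one. This proves Condition~\ref{c:pilot}.

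For the last assertion, choose $\gamma\in(1/2,1/\kappa)$. The number of shifts that start in $[0,n/2]$ and have duration in $[n^\gamma,2n^\gamma]$ is Poisson, with a mean of order $n^{1-\gamma\kappa}$, which tends to infinity. Adding one more independent shift of this kind therefore changes the law of the data by $o(1)$ in total variation. Let its amplitude and duration be $A$ and $D$. By the ergodic theorem, it changes the sum of the values of $g$ by
\[
D\{\mu_g(\theta+A)-\mu_g(\theta)+o_p(1)\},
\]
where probabilities now refer to the fixed $\theta$. Because of the Gaussian noise, $\mu_g$ is continuous on $\R$. It is not constant, so $\mu_g(\theta+A)\ne\mu_g(\theta)$ with positive probability. As $D/n^{1/2}\to\infty$, the difference between the two normalized sums is not bounded in probability. Their laws are $o(1)$ apart, so neither sum is bounded in probability. \qed

\end{document}
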